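\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\bf The sharp gain over majority in NICD with erasures:\\
small $p$, and odd functions at $p=1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Non-Interactive Correlation Distillation (NICD) with erasures}, each of $n$ bits is revealed with probability $p$, and one maximizes $\E|f(z)|$ over unbiased Boolean $f$. Majority is known not to be the maximizer. For every fixed $p$ below an absolute constant, we prove that as $n\to\infty$ the maximum is
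\[
\frac2\pi\arcsin\sqrt p-\frac{1-2p+o(1)}{12\pi\sqrt{p(1-p)}\;n}.
\]
The second term is one third of the corresponding term for majority. We prove the same formula at $p=1/4$ for the maximum over all odd functions; in particular, the supremum over odd functions in all dimensions is then exactly $1/3$. The lower bound holds for every fixed $p<1/2$, and for $1/4<p<1/2$ we give functions with a strictly better second term.
\end{abstract}

\section*{A short preface}
Ivanisvili and Xie \cite{IX} exhibited a function of five bits that beats majority at $p=0.4$. Kamath, Kumar and Manurangsi \cite{KKM} then showed that a function of Gopi beats majority for every odd $n\ge5$ and $4/((n-3)^2+6)<p<1/2$. That function differs from majority at two points, so its advantage is exponentially small in $n$. This leaves the question of how large the advantage can be. We show that an advantage of order $1/n$ is available for each fixed $p<1/2$, and we find the best constant in two cases: among all unbiased functions when $p$ is small, and among all odd functions when $p=1/4$. Neither upper bound assumes small influences or a threshold structure.

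\section{Problem statement}
Let $x$ be uniform on $\{-1,1\}^n$. A function $f:\{-1,1\}^n\to\{-1,1\}$ is \emph{unbiased} when its mean is zero, and \emph{odd} when $f(-x)=-f(x)$. Odd functions are unbiased.

\paragraph{Erasures.}
Functions on the cube are identified with their multilinear extensions $\sum_J\hat f(J)\prod_{j\in J}x_j$. For $S\subseteq[n]$, let $x_S$ be $x$ with the coordinates outside $S$ replaced by $0$, so that $f(x_S)=\E[f(x)\mid x_S]$. We write $S\sim r$ if each index lies in $S$ independently with probability $r$, independently of $x$. In Yang's erasure model \cite{Yang} one observes $z=x_S$ with $S\sim p$. If $y$ is another independent uniform string, the pair $(x,z)$ can also be generated by
\begin{equation}\label{double}
z=\tfrac12(x_S+y_S),\qquad S\sim 2p .
\end{equation}

\paragraph{Objective.}
The problem is to maximize $\Phi_p(f):=\E|f(z)|$ over unbiased $f$. O'Donnell and Wright \cite{OW} solved it for $p\ge1/2$, where a dictator is best. For $p<1/2$ put
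\[
q=1-p,\qquad V(p)=\frac2\pi\arcsin\sqrt p,\qquad \kappa(p)=\frac{1-2p}{12\pi\sqrt{pq}} .
\]
Mossel \cite{Mossel} proved that $\Phi_p(f)\le V(p)+o(1)$ when all influences tend to zero, and that $\Phi_p(\Maj_n)\to V(p)$.

\paragraph{Notation.}
We take $\sgn0=0$ and write $\Stab_r[f]=\sum_Jr^{|J|}\hat f(J)^2$, which equals $\E f(x_S)^2$ for $S\sim r$. The letter $N$ denotes a standard Gaussian, and
\[
\theta_v(u):=\E\sgn(u+\sqrt vN)=\frac2\pi\int_0^\infty\sin(tu)\,e^{-vt^2/2}\,\frac{dt}t .
\]

\section{Counterexamples of order $1/n$, and when they are best possible}
The examples are linear threshold functions (LTFs).

\begin{theorem}\label{examples}
Fix $p\in(0,1/2)$ and let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For odd $n$, $\Phi_p(\Maj_n)=V(p)-(3\kappa(p)+o(1))/n$.
\item There are odd LTFs $f_n$ with $\Phi_p(f_n)\ge V(p)-(\kappa(p)+o(1))/n$.
\item Let $n=2m+\ell$ with $\ell$ odd, $\ell\to\infty$ and $\ell=o(n)$. Let $f_n$ be the majority of the first $2m$ bits, with ties broken by the majority of the other $\ell$ bits. Then
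\[
\Phi_p(f_n)=V(p)-\frac{\kappa^*(p)+o(1)}n,\qquad \kappa^*(p)=3\kappa(p)-\frac{V(p)-p}{\pi\sqrt{pq}} .
\]
Moreover $\kappa^*(1/4)=\kappa(1/4)$, and $\kappa^*(p)<\kappa(p)$ for $1/4<p<1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The computations are in Appendix~A.
\end{proof}

Our main result matches (ii) from above.

\begin{theorem}\label{main}
\begin{enumerate}[label=(\alph*)]
\item There is an absolute constant $p_0>0$ such that, for each fixed $p\in(0,p_0]$,
\[
\max_{f\ \mathrm{unbiased}}\Phi_p(f)=V(p)-\frac{\kappa(p)+o(1)}n\qquad(n\to\infty).
\]
\item In every dimension, every odd $f$ satisfies $\Phi_{1/4}(f)<1/3$. Furthermore,
\[
\max_{f\ \mathrm{odd}}\Phi_{1/4}(f)=V(\tfrac14)-\frac{\kappa(\frac14)+o(1)}n=\frac13-\frac{1+o(1)}{6\sqrt3\,\pi\,n}\qquad(n\to\infty).
\]
\end{enumerate}
In both cases, for odd $n$ the maximum exceeds $\Phi_p(\Maj_n)$ by $(2\kappa(p)+o(1))/n$.
\end{theorem}
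\begin{proof}
The lower bounds are Theorem~\ref{examples}(ii). The upper bounds are proved in Section~\ref{quarter} for (b) and in Section~\ref{small} for (a).
\end{proof}

\section{A related (open) conjecture: the limit of majority is optimal}
Kamath, Kumar and Manurangsi conjecture that $\Phi_p(f)\le V(p)$ for all unbiased $f$ and all $p<1/2$ \cite[Conjecture~2]{KKM}. By \eqref{ltf} below, its restriction to LTFs is their refined form of ``Majority is Least Stable''. Theorem~\ref{main} concerns the next term of the expansion. Its proof also gives the conjectured inequality, for every $n$, in the two cases it covers. We do not prove the conjecture in general.

\begin{remark}
By Theorem~\ref{examples}(iii), the formula in Theorem~\ref{main} is false for every $p\in(1/4,1/2)$. So $1/4$ is the largest value in $(0,1/2)$ at which it holds for odd functions. We have not computed $p_0$. The range $p_0<p<1/4$ remains open, as does the case of non-odd functions at $p=1/4$.
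\end{remark}

\begin{remark}
Up to permutations and signs, the case $m=1$, $\ell=3$ of the family in Theorem~\ref{examples}(iii) is the function of \cite{IX,Jain}. At $p=0.4$, formula \eqref{tie} gives $0.424+0.26\cdot0.024=0.43024$, the value found in \cite{IX}.
\end{remark}

\begin{remark}
Several ideas below come from earlier work. Splitting the coordinates into random blocks is Peres's device \cite{Peres}. The extremal role of the uniform law for two independent posteriors appears in \cite{ABST,HST}. Section~\ref{quarter} ends with a Cram\'er--Rao argument. Appendix~B uses Haagerup's convexity step for products of cosines \cite{Haagerup} (see \cite{Yu} for a related recent estimate of Rademacher sums) and the energy-distance identity \cite{SR}.
\end{remark}

\section{At $p=1/4$ the examples are optimal to order $1/n$ among odd functions}\label{quarter}
Let $T\sim1/2$, and let $U$ be uniform on $[-1,1]$. Given $T$, let $Q_T$ be the nondecreasing function for which $Q_T(U)$ has the law of $f(x_T)$. Set
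\[
\delta_T^2=\E_U\,(Q_T(U)-U)^2 .
\]

\begin{lemma}\label{rank}
If $f$ is odd, then $\Phi_{1/4}(f)\le\frac13-\frac14\E\,\delta_T^2$.
\end{lemma}

\begin{proof}
Put $\Gamma=\E[UQ_T(U)]$ and $s=\E Q_T(U)^2$. With $z=\frac12(x_T+y_T)$ as in \eqref{double}, $f(z)$ is the conditional mean of $\frac12(f(x_T)+f(y_T))$ given $T$ and $z$. Since $f$ is odd, $f(y_T)$ is symmetric given $T$. Hence, with $U'$ an independent copy of $U$,
\[
\Phi_{1/4}(f)\le\tfrac12\E|Q_T(U)-Q_T(U')|=\E[Q_T(U)\sgn(U-U')]=\Gamma .
\]
Now fix $T$. Breaking ties with independent randomness, write $f(x_T)=Q_T(U)$ and $f(x_{T^c})=Q_{T^c}(U')$. Here $U$ is built from $x_T$ and $U'$ from $x_{T^c}$, so they are independent. For $|t|\le1$ we have $\E|t+U'|=(1+t^2)/2$. Therefore
\[
\E f(x_T)^2+\E[U'Q_{T^c}(U')]=\E\big[f(x)(f(x_T)+U')\big]\le\tfrac12+\tfrac12\E f(x_T)^2 .
\]
Since $T$ and $T^c$ have the same law, averaging gives $s\le1-2\Gamma$. Thus $\E\delta_T^2=s-2\Gamma+\frac13\le\frac43-4\Gamma$.
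\end{proof}

\begin{lemma}\label{second}
Let $\Theta$ be a polynomial and $M(r)=\E\,\Theta(f(x_S))$, where $S\sim r$. Then $|M''(r)|\le C_\Theta$ for $0<r\le3/4$, uniformly in $n$ and $f$.
\end{lemma}

\begin{proof}
Given $x_S$ and distinct $i,j\notin S$, put $s$ and $t$ in coordinates $i$ and $j$. This gives $F(s,t)=\beta_\emptyset+\beta_is+\beta_jt+\beta_{ij}st$, where the $\beta$'s are Fourier coefficients of the restriction of $f$ determined by $x_S$. Note that $|F|\le1$ on $[-1,1]^2$. Write $Dh=\frac12(h(1)+h(-1))-h(0)$. Differentiating the product measure twice,
\[
M''(r)=(1-r)^{-2}\,\E\sum_{i,j\notin S,\ i\ne j}D_sD_t\,\Theta(F).
\]
Each summand is at most $\sup|\partial_s^2\partial_t^2\Theta(F)|\le C_\Theta(\beta_i^2\beta_j^2+\beta_{ij}^2)$ in absolute value. Parseval's identity bounds the sum.
\end{proof}

\begin{lemma}[\cite{Mossel}, Thm.~1.14 and Prop.~1.15]\label{mossel}
Let $(\xi_i,\zeta_i)$ be i.i.d.\ pairs with a fixed finitely supported law of maximal correlation at most $\rho<1$. Let $F(\xi)$ and $G(\zeta)$ take values in $[0,1]$. As the largest influence of $F$ tends to zero,
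\[
\E FG\le\Pr[N_1\ge t_1,\ N_2\ge t_2]+o(1).
\]
Here $N_1,N_2$ are $\rho$-correlated standard Gaussians, $\Pr[N_1\ge t_1]=\E F$ and $\Pr[N_2\ge t_2]=\E G$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Each $Q_T$ is a step function, so $\delta_T>0$, and Lemma~\ref{rank} gives $\Phi_{1/4}(f)<1/3$. Now let $f=f_n$ be a maximizer among odd functions. By Theorem~\ref{examples}(ii) and Lemma~\ref{rank}, $\E\delta_T^2=O(1/n)$. It suffices to show that
\begin{equation}\label{goal}
\liminf_{n\to\infty}n\,\E\delta_T^2\ge\frac2{3\sqrt3\,\pi}.
\end{equation}

\medskip\noindent\textbf{Step 1: influences.}
The quantity $Z(T)=\E_xf(x_T)^2=\sum_{J\subseteq T}\hat f(J)^2$ is within $2\delta_T$ of $1/3$. For every $i$, therefore,
\[
\sum_{J\ni i}2^{-|J|}\hat f(J)^2=\E\big[(2\cdot\mathbf 1_{i\in T}-1)(Z(T)-\tfrac13)\big]\le2\E\delta_T\to0 .
\]
By truncating the degree, $\max_i\sum_{J\ni i}r_1^{|J|}\hat f(J)^2\to0$ for each fixed $r_1<1$. These sums are the influences of $f(x_{S_1})$, $S_1\sim r_1$, viewed as a function on $\{-1,0,1\}^n$.

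\medskip\noindent\textbf{Step 2: the derivative in $r$.}
Fix $0<r<r_1<1$, and couple $S\sim r$ and $S_1\sim r_1$ coordinatewise so that $S\subseteq S_1$. A coordinate of $(x_{S_1},x_S)$ has maximal correlation $\rho=\sqrt{r/r_1}$: odd functions have this correlation, and even ones have $\rho\sqrt{(1-r_1)/(1-r)}$. Apply Lemma~\ref{mossel} to $F=(1+f(x_{S_1}))/2$ and $G=\mathbf 1[f(x_S)>t]$. We get
\[
\E(f(x_S)-t)_+\le\E\big[(\sgn N_1-t)\mathbf 1_{N_2\ge t_2}\big]+o(1)\le\E(\theta_{1-\rho^2}(\rho N)-t)_++o(1).
\]
Let $n\to\infty$ and then $r_1\to1$. A polynomial $\Theta$ that is convex on $[-1,1]$ is an affine function plus a positive mixture of the functions $(\cdot-t)_+$. So, for such $\Theta$, the function $M_n$ of Lemma~\ref{second} satisfies
\[
\limsup_nM_n(r)\le M_\infty(r):=\E\,\Theta\Big(\theta_1\big(\sqrt{r/(1-r)}\,N\big)\Big).
\]
Also $M_n(1/2)\to M_\infty(1/2)$, because $\E\delta_T\to0$ and $U=\theta_1(N)$ is uniform. Take difference quotients on both sides of $1/2$ and use Lemma~\ref{second}. This gives
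\begin{equation}\label{deriv}
M_n'(\tfrac12)\to M_\infty'(\tfrac12)=\E[\Theta'(U)\,Y],\qquad Y:=2N\theta_1'(N).
\end{equation}
By linearity, \eqref{deriv} holds for every polynomial $\Theta$.

\medskip\noindent\textbf{Step 3: fluctuations.}
Differentiating the law of $S$ and then using Taylor's formula,
\begin{align*}
M_n'(\tfrac12)&=\E\big[(4|T|-2n)\big(\Theta(Q_T(U))-\Theta(U)\big)\big]\\
&\le2\sqrt n\,\|\Theta'(U)\|_2\,(\E\delta_T^2)^{1/2}+C_\Theta\,\E\big[\big|4|T|-2n\big|\,\delta_T^2\big].
\end{align*}
The last term tends to zero: split according to whether $|4|T|-2n|\le n^{2/3}$, and use $\E\delta_T^2=O(1/n)$ and Hoeffding's inequality. The variable $Y$ is a function of $U$, so polynomials $\Theta'(U)$ approximate it in $L_2$. Hence \eqref{deriv} yields
\[
\liminf_n4n\,\E\delta_T^2\ge\E Y^2=\frac8\pi\E\big[N^2e^{-N^2}\big]=\frac8{3\sqrt3\,\pi},
\]
which is \eqref{goal}.
\end{proof}

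\section{For each fixed small $p$ the examples are optimal to order $1/n$}\label{small}
Here and in Appendix~B, the positive constants $c,C$ and those implied by $\lesssim$ and $O(\cdot)$ are absolute, and $p\le p_0$ with $p_0$ sufficiently small. Let $a\in\mathbb R^n$ be a unit vector with
\begin{equation}\label{light}
\max_i|a_i|\le512\sqrt p .
\end{equation}
Put $X=a\cdot x$, $A=a\cdot z$, $\tau=\sum a_i^4$, $\tau_6=\sum a_i^6$, $R=\tau^{-1/4}$ and $\lambda_0=\sqrt{2/\pi}$. Then
\[
1/n\le\tau\lesssim p,\qquad\tau^2\le\tau_6\le\tau^{3/2},\qquad\tau_6\lesssim p\tau .
\]
The symbol $o(\tau)$ refers to $\tau\to0$ with $p$ fixed, uniformly in everything else. Define
\[
\psi(x)=\frac2\pi\int_0^R\sin(tX)\frac{dt}t,\qquad\vartheta(x)=\theta_{q/p}(X),\qquad L=\int_R^\infty\prod_i(1-2p\sin^2a_it)\,\frac{dt}{t^2}.
\]
The function $\psi$ is a smoothed $\sgn X$, with $|\psi|\le2$. The quantity $L$ measures how close the weights are to a lattice. Lattice effects can be as large as the term we want to compute, so we must show that they cost more than they gain.

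Errors will be estimated in two ways. We write $\eps_1,\eps_2$ for nonnegative quantities, which may change from line to line, such that
\begin{alignat}{2}
\eps_1&\lesssim\tau,&\qquad\eps_2&\lesssim\tau/p,\label{coarse}\\
\eps_1&\lesssim L+o(\tau),&\qquad\eps_2&\lesssim L/\sqrt p+o(\tau).\label{fine}
\end{alignat}
The next three lemmas are proved in Appendix~B.

\begin{lemma}\label{value}
The quantity $I=\E[\psi(x)\sgn A]$ satisfies
\[
I\le V(p)-c\tau/\sqrt p\qquad\text{and}\qquad I\le V(p)-\kappa(p)\tau-cL+o(\tau).
\]
Also $\E|a\cdot z|\le\lambda_0\sqrt p$ for every unit vector $a$, with or without \eqref{light}.
\end{lemma}

\begin{lemma}\label{alice}
Let $|f|\le1$, $\tilde f=f-\psi$ and $\Delta_1=\E\big[|f-\sgn X|\min(|X|,1)\big]$. Then
\[
\Stab_{1/2}[\tilde f]\le32\Delta_1+\eps_1,\qquad\E[\tilde f\vartheta]\le\sqrt p\,(-\tfrac12\Delta_1+\eps_1).
\]
Moreover $\E|X|=\lambda_0+O(\tau)$ and $\sum_i(\hat\psi(i)-\lambda_0a_i)^2\lesssim\tau_6$.
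\end{lemma}

\begin{lemma}\label{bob}
Let $|g(z)|\le1$, $h=\E[g(z)\mid x]-\vartheta$ and $\Delta_2=\E\big[|g-\sgn A|\min(|A|/\sqrt p,1)\big]$. Then
\[
\|h\|_*^2:=\sum_J(2p)^{-|J|}|\hat h(J)|^2\lesssim\Delta_2+\eps_2,\qquad\E[\psi(x)g(z)]\le I-\tfrac12\sqrt p\,\Delta_2+O(\tau^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Since $V(p)>\lambda_0^2\sqrt p$, we need only consider unbiased $f$ with $\Phi_p(f)\ge\lambda_0^2\sqrt p$.

\medskip\noindent\textbf{Step 1: choosing $a$.}
Call $i$ \emph{heavy} if $|\hat f(i)|>256\sqrt p$, and \emph{light} otherwise. Let $\beta$ and $\lambda^2$ be the sums of $\hat f(i)^2$ over heavy and light indices, respectively. Then
\begin{equation}\label{heavy}
p\sum_{i\text{ heavy}}|\hat f(i)|\le\sqrt p\,\beta/256 .
\end{equation}
The terms of $f(z)$ of degree at least two have $L_2$ norm at most $p$. Bounding the light linear terms by Lemma~\ref{value} and dividing by $\sqrt p$, we get
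\begin{equation}\label{crude}
\lambda_0(\lambda_0-\lambda)\le\beta/256+\sqrt p .
\end{equation}
In particular $\lambda\ge1/2$. Set $a_i=\hat f(i)/\lambda$ for light $i$ and $a_i=0$ for heavy $i$. This vector satisfies \eqref{light}.

\medskip\noindent\textbf{Step 2: the linear part of $\tilde f$.}
The function $\psi$ does not depend on the heavy coordinates, so
\begin{equation}\label{beta}
\beta\le2\Stab_{1/2}[\tilde f]\le64\Delta_1+\eps_1 .
\end{equation}
Let $\eta=\E\big[|f-\sgn X||X|\big]=\E|X|-\lambda$. Then $\eta\ge\Delta_1$ and $\eta=\lambda_0-\lambda+O(\tau)$. By \eqref{crude} and \eqref{beta}, $\lambda_0\eta\le\eta/4+O(\sqrt p)$, so $\eta\lesssim\sqrt p$. H\"older's inequality and $\E X^4\le3$ also give $\eta\lesssim\Delta_1^{3/4}$. Thus $\eta^2=\eta^{2/3}\eta^{4/3}\lesssim p^{1/3}\Delta_1$, and Lemma~\ref{alice} yields
\begin{equation}\label{linear}
\sum_{i\text{ light}}(\hat f(i)-\hat\psi(i))^2\lesssim p^{1/3}\Delta_1+\tau_6 .
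\end{equation}

\medskip\noindent\textbf{Step 3: comparison with $I$.}
Take $g(z)=\sgn f(z)$. Then
\[
\Phi_p(f)=\E[f(x)g(z)]=\E[\psi(x)g(z)]+\E[\tilde f\vartheta]+\E[\tilde fh].
\]
Expand the last term by Plancherel. The empty set contributes nothing, since $f$ and $\psi$ have mean zero. For heavy $i$ we have $|\hat h(i)|=|\E g(z)z_i|\le p$. By \eqref{heavy} and \eqref{beta}, the heavy singletons contribute at most $\sqrt p\,(\Delta_1/4+\eps_1)$.

For $|J|\ge2$ we have $(2p)^{|J|}\le16p^22^{-|J|}$. By Cauchy--Schwarz, \eqref{linear}, and Lemmas~\ref{alice} and~\ref{bob}, all remaining sets contribute at most
\[
C\sqrt p\,\big(p^{1/3}\Delta_1+\tau_6+p\eps_1\big)^{1/2}(\Delta_2+\eps_2)^{1/2}\lesssim p^{2/3}(\Delta_1+\Delta_2+\eps_1+\eps_2)+\tau_6 .
\]
For small $p_0$, the terms $-\frac12\sqrt p\,\Delta_1$ and $-\frac12\sqrt p\,\Delta_2$ in the two lemmas absorb all other occurrences of $\Delta_1$ and $\Delta_2$. Hence
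\begin{equation}\label{compare}
\Phi_p(f)\le I+C\big(\sqrt p\,\eps_1+p^{2/3}\eps_2+\tau_6\big).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
First insert \eqref{coarse} and the first bound of Lemma~\ref{value} into \eqref{compare}. For small $p_0$,
\[
\Phi_p(f)\le V(p)-(c-Cp^{1/6})\,\tau/\sqrt p\le V(p)-\tfrac c2\,\tau/\sqrt p .
\]
So $\Phi_p(f)<V(p)$ in every dimension. Along a sequence of maximizers, Theorem~\ref{examples}(ii) now forces $\tau\to0$. For such a sequence, insert \eqref{fine} and the second bound of Lemma~\ref{value} instead:
\[
\Phi_p(f)\le V(p)-\kappa(p)\tau-(c-Cp^{1/6})L+o(\tau)\le V(p)-(\kappa(p)-o(1))\,\tau .
\]
Since $\tau\ge1/n$, the proof is complete.
\end{proof}

\appendix
\section*{Appendix A: the examples}
Let $f=\sgn(w\cdot x)$, where $w\cdot x$ never vanishes. For $S\sim p$ put $A=w\cdot x_S$ and $B=w\cdot x_{S^c}$. Given $S$, these are independent and symmetric, so $f(x_S)=\sgn(A)\Pr[|B|<|A|\mid x_S]$. Flipping the bits in $S$ changes $f$ exactly when $|A|>|B|$. Hence
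\begin{equation}\label{ltf}
\Phi_p(f)=\Pr[|A|>|B|]=\tfrac12\big(1-\Stab_{1-2p}[f]\big).
\end{equation}
We use $b_j=\binom{2j}j4^{-j}=(\pi(j+\frac14))^{-1/2}(1+O(j^{-2}))$.

\paragraph{Majority.}
Let $n=2m+1$ and $k=2j+1$. By the formula for the Fourier coefficients of majority \cite[Thm.~5.19]{OD}, its weight on level $k$ is $\frac nkb_jb_{m-j}b_m$. For $k\le n/2$ this equals
\[
\frac2\pi\,\frac{b_j}k\Big(1+\frac k{2n}+O(k^2/n^2)\Big).
\]
For fixed $\rho\in(0,1)$, summation gives
\[
\Stab_\rho[\Maj_n]=\frac2\pi\arcsin\rho+\frac\rho{\pi n\sqrt{1-\rho^2}}+o(1/n).
\]
Taking $\rho=1-2p$ in \eqref{ltf} proves (i).

\paragraph{Nearly equal weights.}
Choose the $w_i$ independently and uniformly from $[1,1+\epsilon]$, and let $\gamma=\E w_1^4/(\E w_1^2)^2$. Ties have probability zero. Condition on $|S|=vn$, put $v'=1-v$, and divide $A$ and $B$ by $(n\E w_1^2)^{1/2}$. They are independent sums of i.i.d.\ bounded symmetric variables with a density.

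Let $F_v$ be the distribution function of $\sqrt vN$. By the Edgeworth expansion \cite[XVI.4]{Feller}, the distribution function of $A$ is
\[
F_v+\frac{(\gamma-3)v}{24n}F_v''''+o(1/n)=\Big(1+\frac{\gamma-3}{6n}\,v\,\partial_v^2\Big)F_v+o(1/n),
\]
uniformly on $\mathbb R$ and for $v$ near $p$. The same holds for $B$ with $v'$. Insert one expansion into $\Pr[|A|>|B|]$, integrate by parts, and insert the other. With $W(v,v')=\frac2\pi\arctan\sqrt{v/v'}$, the conditional probability is
\[
W+\frac{\gamma-3}{6n}\big(v\,\partial_v^2W+v'\partial_{v'}^2W\big)+o(1/n)=V(v)-\frac{(\gamma-3)\kappa(v)}n+o(1/n).
\]
Averaging over the binomial law of $|S|$ adds $pqV''(p)/(2n)=-3\kappa(p)/n$. Thus
\[
\E_w\Phi_p(f)=V(p)-\gamma\kappa(p)/n+o(1/n).
\]
Some choice of weights does at least this well, and $\gamma\to1$ as $\epsilon\to0$. This proves (ii).

\paragraph{Majority with a tie-breaker.}
Give weight $1$ to the first $2m$ bits and a tiny positive weight to the others. Let $A_0,B_0$ be the parts of $A,B$ coming from the first $2m$ bits. If $|A_0|\ne|B_0|$, they decide whether $|A|>|B|$. If $|A_0|=|B_0|\ne0$, this event has conditional probability $1/2$. If $A_0=B_0=0$, it has conditional probability $\Phi_p(\Maj_\ell)$. For $\ell=1$ the function is $\Maj_{2m+1}$, so
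\begin{equation}\label{tie}
\Phi_p(f_n)=\Phi_p(\Maj_{2m+1})+\Pr[A_0=B_0=0]\,\big(\Phi_p(\Maj_\ell)-p\big).
\end{equation}
Here
\[
\Pr[A_0=B_0=0]=\sum_j\Pr[\mathrm{Bin}(2m,p)=2j]\,b_jb_{m-j}=\frac{1+o(1)}{2\pi m\sqrt{pq}} .
\]
Together with (i), this gives the expansion in (iii). Finally, $\kappa(p)-\kappa^*(p)$ has the sign of $V(p)-(1+4p)/6$. That function is strictly concave on $(0,1/2)$ and vanishes at $1/4$ and $1/2$. \qed

\section*{Appendix B: the estimates for small $p$}

\paragraph{Rademacher sums.}
Let $Y=\sum c_ix_i$ have variance $v\in[\frac14,1]$ and characteristic function $\phi(t)=\prod\cos c_it$. Let $\omega\ge\sum c_i^4$ and $\rho=\omega^{-1/4}$. Then, for $t\ge0$,
\begin{equation}\label{cf}
\big|\phi(t)\mathbf 1_{t\le\rho}-e^{-vt^2/2}\big|\le\omega t^4e^{-t^2/8},\qquad\int_\rho^\infty|\phi(t)|\frac{dt}{t^2}\lesssim\omega .
\end{equation}
For $t\le\rho$, the first bound follows from $-u^4\le\log\cos u+u^2/2\le0$ on $[-1,1]$. For $t>\rho$, it follows from $\omega t^4>1$. For the second bound, convexity gives
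\[
|\phi(t)|\le e^{-\frac12\sum\sin^2c_it}\le\sum_{c_i\ne0}\frac{c_i^2}v\exp\Big(-\frac{v\sin^2c_it}{2c_i^2}\Big).
\]
On the interval of length $\pi/|c_i|$ centered at $t_k=k\pi/|c_i|$, the last exponential is at most $e^{-c(t-t_k)^2}$. Its integral against $t^{-2}\mathbf 1_{t\ge\rho}$ there is $O(c_i^2/k^2)$ for $k\ge1$, and $O(\omega)$ for $k=0$. Summing proves \eqref{cf}.

Write $F_Z$ for the distribution function of $Z$, and let $d(Y)=\|F_Y-F_{\sqrt vN}\|_{L_2(\mathbb R)}$. By Plancherel, $d(Y)^2=\frac1\pi\int_0^\infty(\phi-e^{-vt^2/2})^2t^{-2}\,dt$. Hence
\begin{equation}\label{cramer}
d(Y)^2\lesssim\sum c_i^4\qquad\text{and}\qquad d(Y)^2\lesssim\omega^2+\int_\rho^\infty\phi(t)^2\frac{dt}{t^2}.
\end{equation}

\begin{lemma}\label{trace}
Let $\xi,\xi'$ be independent uniform strings. Let $Y,Y'$ be linear forms in $\xi,\xi'$, respectively, with variances $v,v'\in[\frac14,1]$. Suppose $|g(\xi,\xi')|\le1$, and put
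\[
\Delta=\E\big[|g-\sgn(Y+Y')|\min(|Y+Y'|,1)\big],\qquad d=\max(d(Y),d(Y')).
\]
Then $\E\big(\E[g\mid\xi]-\theta_{v'}(Y)\big)^2\le16\Delta+40d^2$.
\end{lemma}

\begin{proof}
Let $W=\theta_1(Y)$ and $W'=\theta_1(Y')$. Let $G,G'$ be independent of everything else, with the laws of $\theta_1(\sqrt vN)$ and $\theta_1(\sqrt{v'}N)$. Their densities are at most $1$. Since $0<\theta_1'\le1$, both $\|F_W-F_G\|_2$ and $\|F_{W'}-F_{G'}\|_2$ are at most $d$.

Put $\zeta=\frac14(\E[g\mid\xi]-\theta_{v'}(Y))$ and $Z=W+\zeta$. By Fubini,
\[
\|F_Z-F_G\|_2^2=\int_0^12B_u(F_Z^{-1}(u))\,du,\qquad B_u(s):=\int_{F_G^{-1}(u)}^s(F_G(t)-u)\,dt,
\]
and likewise for $W$. Since $B_u\ge0$ and $B_u''\le1$, the function $\sqrt{2B_u}$ is $1$-Lipschitz. The quantile coupling minimizes $L_2$ distance, so $\|F_Z-F_G\|_2\le d+\|\zeta\|_2$. Therefore $\|F_Z-F_W\|_2\le2d+\|\zeta\|_2$.

Independent bounded variables satisfy $\E|Z_1-Z_2|=\int(F_{Z_1}+F_{Z_2}-2F_{Z_1}F_{Z_2})$. As $W'$ and $G'$ are symmetric,
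\[
\E|Z+W'|-\E|W+W'|=\E|Z+G'|-\E|W+G'|-2\int(F_Z-F_W)(F_{W'}-F_{G'}).
\]
The function $s\mapsto\E|s+G'|$ has derivative $\theta_{v'}(Y)$ at $s=W$, and its second derivative is at most $2$. So the right side is at most
\[
\E[\zeta\theta_{v'}(Y)]+\|\zeta\|_2^2+2d(2d+\|\zeta\|_2)\le\E[\zeta\theta_{v'}(Y)]+2\|\zeta\|_2^2+5d^2 .
\]
The sum $W+W'$ has the sign of $Y+Y'$, and $|W+W'|\le2\min(|Y+Y'|,1)$. Using $|Z+W'|\ge g\cdot(Z+W')$, we see that the left side is at least $\E[g\zeta]-2\Delta$. Hence $2\|\zeta\|_2^2\le2\Delta+5d^2$, which is the claim.
\end{proof}

For $S\subseteq[n]$ write $X_S=a\cdot x_S$, $v_S=\sum_{i\in S}a_i^2$ and $\phi_S(t)=\prod_{i\in S}\cos a_it$. From now on $\phi=\phi_{[n]}$. Since $\psi(x_S)=\frac2\pi\int_0^R\sin(tX_S)\phi_{S^c}(t)\,dt/t$, \eqref{cf} gives
\begin{equation}\label{psi}
|\psi(x_S)-\theta_{1-v_S}(X_S)|\lesssim\tau\min(|X_S|,1)\qquad\text{if }v_S\le\tfrac34 .
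\end{equation}
For $S\sim r$, the inequalities of Chebyshev and Hoeffding give
\begin{equation}\label{conc}
\Pr[|v_S-r|>u]\le\min\big(r\tau/u^2,\ 2e^{-2u^2/\tau}\big).
\end{equation}

\paragraph{Proof of Lemma~\ref{value}.}
Let $B=X-A$ and $\Psi(s,t)=\E[\cos sA\cos tB]=\prod_i(p\cos a_is+q\cos a_it)$. We have $I=\frac2\pi\int_0^R\E[\sin(t|A|)\cos tB]\,dt/t$. The classical integral
\[
\frac{\sin t|u|}t=\frac2\pi\int_0^\infty\frac{\cos tu-\cos su}{s^2-t^2}\,ds
\]
turns this into
\[
I=\frac4{\pi^2}\int_0^R\!\!\int_0^\infty\frac{\phi(t)-\Psi(s,t)}{s^2-t^2}\,ds\,dt .
\]
For $t\le R$ we have $|a_it|\le1$, so all factors of $\Psi$ are positive. Write $\Psi=\phi(t)e^{-pm(s^2-t^2)/2}$. Then $m=m(s,t)=\sum a_i^2\mu(a_is,a_it)$, where $\sinc t=(\sin t)/t$ and
\[
\mu(\alpha,\beta)=\frac{\sinc\frac{\alpha+\beta}2\,\sinc\frac{\alpha-\beta}2}{\cos\beta}\cdot\frac{-\log(1-pu)}{pu},\qquad u=1-\frac{\cos\alpha}{\cos\beta}.
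\]
In this notation,
\begin{equation}\label{H}
I=\frac4{\pi^2}\int_0^R\phi(t)\int_0^\infty H_m\,ds\,dt,\qquad H_m:=\frac12\int_0^{pm}e^{-v(s^2-t^2)/2}\,dv .
\end{equation}
If $\phi,m,R$ are replaced by $e^{-t^2/2},1,\infty$, the right side becomes $\frac1\pi\int_0^p(v(1-v))^{-1/2}dv=V(p)$.

The function $\mu$ is smooth and even in each variable, and $\partial_\beta^2\mu$ is bounded on $\mathbb R\times[-1,1]$. Also $\mu(\alpha,0)=\sinc^2(\alpha/2)\,(1+O(p\min(\alpha^2,1)))$. Hence, for some $c\le1$,
\[
\mu(\alpha,\beta)\le1-c\min(\alpha^2,1)+C\beta^2\qquad(|\beta|\le1).
\]
In particular $\Psi(s,0)\ge e^{-ps^2/2}$ for every unit $a$. Thus $\E|A|=\frac2\pi\int_0^\infty(1-\Psi(s,0))s^{-2}ds\le\lambda_0\sqrt p$.

Put $s_0=1/(512\sqrt p)$. By \eqref{light}, $m\le1+C\tau t^2-c\tau s^2\mathbf 1_{s\le s_0}$. Here $C\tau t^2\le1$ and $c\tau s_0^2\le1$. Since $H_m$ increases with $m$,
\begin{equation}\label{inner}
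\int_0^\infty H_m\,ds\le\int_0^\infty H_1\,ds+C\sqrt p\,\tau t^2e^{pt^2}-c\,p\tau s_0^3 .
\end{equation}
We have $0<\phi(t)\le e^{-t^2/2}$ on $[0,R]$, and $\phi\ge1/2$ on $[0,1]$. So $I\le V(p)+C\sqrt p\,\tau-c\tau/\sqrt p$, which gives the first bound.

For the second bound, fix $p$ and let $\tau\to0$. By \eqref{inner}, the range $t>R/2$ contributes at most $o(\tau)$. Let $t\le R/2$. For $s\le R$, Taylor's formula gives $m\in[\frac12,2]$ and
\begin{align*}
m&=1-\tfrac\tau{12}\big((1-3p)s^2-(5-3p)t^2\big)+O(\tau_6(s^4+t^4)),\\
H_m&=H_1+\tfrac p2(m-1)e^{-p(s^2-t^2)/2}+O\big(\tau^2(s^2+t^2)^3e^{pt^2-ps^2/4}\big).
\end{align*}
For $s>R$ we use the identity $H_m=H_1+(e^{-p(s^2-t^2)/2}-\Psi/\phi)/(s^2-t^2)$. Finally,
\[
\phi(t)=e^{-t^2/2}\big(1-\tau t^4/12+O(\tau_6(t^6+t^8))\big).
\]
The Gaussian tails beyond $R/2$ are $o(\tau)$, so \eqref{H} yields
\[
I\le V(p)-(\kappa_1+\kappa_2)\tau-\frac4{\pi^2}\int_0^{R/2}\!\!\int_R^\infty\frac{\Psi(s,t)}{s^2-t^2}\,ds\,dt+o(\tau).
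\]
Here, with the double integrals taken over the positive quadrant,
\begin{align*}
\kappa_1&=\frac1{3\pi^2}\iint t^4e^{-t^2/2}H_1=\frac1{4\pi}\int_0^p\frac{dv}{v^{1/2}(1-v)^{5/2}}=\frac{6p-4p^2}{12\pi q\sqrt{pq}},\\
\kappa_2&=\frac p{6\pi^2}\iint\big((1-3p)s^2-(5-3p)t^2\big)e^{-(ps^2+qt^2)/2}=\frac{1-9p+6p^2}{12\pi q\sqrt{pq}} .
\end{align*}
The numerators add up to $(1-2p)q$, so $\kappa_1+\kappa_2=\kappa(p)$.

The remaining integrand is positive. For $t\le1/2$ we have $\Psi(s,t)\ge\Psi(s,0)\prod(1-a_i^2t^2)\ge\frac34\Psi(s,0)$. Since $L=\int_R^\infty\Psi(2t,0)\,t^{-2}dt$, the double integral is at least $cL$. \qed

\paragraph{Proof of Lemma~\ref{alice}.}
The last two claims follow from \eqref{cf}, because $\E|X|=\frac2\pi\int_0^\infty(1-\phi)t^{-2}dt$ and
\[
\hat\psi(i)=\frac2\pi\int_0^R\tan(a_it)\phi(t)\frac{dt}t=\lambda_0a_i+O(\tau|a_i|+|a_i|^3).
\]
Let $T\sim1/2$. By \eqref{conc}, $v_T\in[\frac14,\frac34]$ except with probability $O(\tau^2)$. For such $T$, Lemma~\ref{trace} and \eqref{psi} give
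\[
\E_x\tilde f(x_T)^2\le32\Delta_1+C\big(d(X_T)^2+d(X_{T^c})^2+\tau^2\big).
\]
Now use both parts of \eqref{cramer}, with $\omega=\tau$. Since $\E\phi_T(t)^2=\prod(1-\frac12\sin^2a_it)\le\Psi(2t,0)$, the averaged error is an $\eps_1$. This bounds $\Stab_{1/2}[\tilde f]$.

Next, $|\vartheta|\ge\frac12\sqrt p\min(|X|,1)$, so $\E[(f-\sgn X)\vartheta]\le-\frac12\sqrt p\,\Delta_1$. It remains to bound
\[
\E[(\sgn X-\psi)\vartheta]=\frac2\pi\int_0^\infty\Lambda(t)e^{-qt^2/(2p)}\frac{dt}t,\qquad\Lambda(t):=\E[(\sgn X-\psi)\sin tX].
\]
For $t\le R/2$,
\[
\pi\Lambda(t)=\int_R^\infty\frac{\phi(s-t)-\phi(s+t)}s\,ds=\int_{R-t}^{R+t}\frac{\phi(u)}{u+t}\,du-2t\int_{R+t}^\infty\frac{\phi(u)}{u^2-t^2}\,du .
\]
On $[R/2,3R/2]$ we have $|a_iu|<\pi/2$, so $|\phi(u)|\le e^{-R^2/8}\lesssim\tau^2$. Also $\int_R^\infty|\phi|u^{-2}du$ is $O(\tau)$ by \eqref{cf}, and it is at most $L$ because $|\cos\alpha|\le1-\frac12\sin^2\alpha$. Hence $|\Lambda(t)|\le t\eps_1$. For $t>R/2$ we use $|\Lambda(t)|\le3\lesssim\tau^2t^8$. Integration gives the bound $\sqrt p\,\eps_1$. \qed

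\paragraph{Proof of Lemma~\ref{bob}.}
We have $I-\E[\psi(x)g(z)]=\E[\psi(z)(\sgn A-g)]$. By \eqref{psi} and \eqref{conc}, outside an event of probability $O(\tau^2)$ the value $\psi(z)$ has the sign of $A$ and satisfies $|\psi(z)|\ge\frac12\min(|A|,1)$. This proves the second claim.

For the first claim, put $r=2p$ and $R'=(p\tau)^{-1/4}$, and generate $z$ by \eqref{double}. Define two functions of $x_S$:
\[
k=\E_y\,g(z),\qquad k_0=\frac2\pi\int_0^{R'}\sin(tX_S)e^{-v_St^2/2}\frac{dt}t .
\]
The function $k_0$ is an average of sine integrals, so $|k_0|\le2$. By \eqref{conc}, $v_S\in[p,4p]$ except with probability $\eps_2$. For such $S$ we have $|k_0-\theta_{v_S}(X_S)|\lesssim\tau/p$, because $p\tau t^4\ge1$ for $t\ge R'$.

For these $S$, apply Lemma~\ref{trace} to $Y=a\cdot x_S/(2\sqrt p)$ and $Y'=a\cdot y_S/(2\sqrt p)$, whose sum is $A/\sqrt p$. By \eqref{cramer}, with $\omega=\tau/(16p^2)$,
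\[
d(Y)^2\lesssim p^{-2}\sum_{i\in S}a_i^4\qquad\text{and}\qquad d(Y)^2\lesssim\omega^2+p^{-1/2}\int_R^\infty\phi_S(t)^2\frac{dt}{t^2}.
\]
The last integral has mean $L$. Therefore $\E(k-k_0)^2\lesssim\Delta_2+\eps_2$. The functions $r^{-|J|/2}\prod_{j\in J}(x_S)_j$ are orthonormal, so Bessel's inequality gives $\|\E[k-k_0\mid x]\|_*^2\le\E(k-k_0)^2$. Since $\E[k\mid x]=\E[g\mid x]$ and $\tau_6/p^2$ is an $\eps_2$, it suffices to prove
\begin{equation}\label{last}
\|\E[k_0\mid x]-\vartheta\|_*\lesssim\sqrt{\tau_6}/p .
\end{equation}

Write $\alpha_j=a_jt$. Then $\E[k_0\mid x]=\frac2\pi\operatorname{Im}\int_0^{R'}P_t\,dt/t$ and $\vartheta=\frac2\pi\operatorname{Im}\int_0^\infty\tilde P_t\,dt/t$, where
\[
P_t=\prod_j\big(1-r+re^{\mathrm i\alpha_jx_j-\alpha_j^2/2}\big),\qquad\tilde P_t=\prod_je^{\mathrm ir\alpha_jx_j-2pq\alpha_j^2}.
\]
For the norm $\|\cdot\|_*$, these correspond isometrically to the tensor products of the plane vectors
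\begin{align*}
u_j&=\big(1-r+re^{-\alpha_j^2/2}\cos\alpha_j,\ \sqrt r\,e^{-\alpha_j^2/2}\sin\alpha_j\big),\\
\tilde u_j&=e^{-2pq\alpha_j^2}\big(\cos r\alpha_j,\ r^{-1/2}\sin r\alpha_j\big).
\end{align*}
For all $t$ we have $\|\tilde P_t\|_*\le e^{-2pqt^2+pt^2}\le e^{-pt^2/2}$.

Let $t\le R'$. Then $r\alpha_j^2\le2\sqrt p$ and $\sum r\alpha_j^4\le2$. Each of $u_j,\tilde u_j$ can be written in both of the forms
\[
\big(1+O(r\alpha_j^2),\ O(\sqrt r|\alpha_j|)\big)\qquad\text{and}\qquad\big(1-r\alpha_j^2+O(r\alpha_j^4),\ \sqrt r\,(\alpha_j+O(|\alpha_j|^3))\big).
\]
So their lengths are close to $1$ and differ by $O(r\alpha_j^4)$, and the angle $\gamma_j$ between them is $O(\sqrt r|\alpha_j|^3)$. Consequently,
\begin{align*}
\|P_t-\tilde P_t\|_*^2&=\big(\|P_t\|_*-\|\tilde P_t\|_*\big)^2+2\|P_t\|_*\|\tilde P_t\|_*\Big(1-\prod_j\cos\gamma_j\Big)\\
&\lesssim e^{-pt^2}\big(p^2\tau^2t^8+p\tau_6t^6\big).
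\end{align*}
For $t>R'$ we have $\|\tilde P_t\|_*\le p\tau t^4e^{-pt^2/2}$. Integrating these norms against $dt/t$ gives $O(\tau/p+\sqrt{\tau_6}/p)$. Since $\tau\le\sqrt{\tau_6}$, this proves \eqref{last}. \qed

\end{document}
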